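\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ps}{\boldsymbol{\psi}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xs}{\mathbf{x}^{\natural}}
\newcommand{\xt}{\ddot{\mathbf{x}}}
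\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ring}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\itm}[1]{\textit{\textbf{(#1)}}}
\newcommand{\run}[1]{\medskip\noindent\textbf{#1}}

\title{When Is a Coordinate-Wise Stationary Point Globally Optimal?\\
Matching Sample-Size Bounds for Real Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate-wise stationarity is an optimality condition for Difference-of-Convex (DC) minimization that Yuan (2023) placed between directional stationarity and global optimality. We determine when it coincides with global optimality in one of the problems that motivated it: recovering a unit vector in $\R^n$ from $m$ noiseless real Gaussian measurements by amplitude least squares. Let $b$ be the largest magnitude of an entry of the signal. For every signal, the critical sample size is of order $n\,b^{-5}\log(2/b)$. Above a large multiple of this value, with probability at least $1-e^{-n}$ and for a proximal parameter at most $b^2/10$, every coordinate-wise stationary point is globally optimal, and randomized exact coordinate descent converges linearly in expectation from every initial point. Between a large multiple of $n$ and a small multiple of this value, with probability at least an absolute constant, some coordinate-wise stationary point is nearly orthogonal to the signal. The critical size thus ranges from $n$, for signals with a dominant entry, to $n^{7/2}\log n$, for flat signals. The same law governs stationarity with respect to blocks of $k\le n/\log^2 n$ coordinates, with $b$ replaced by the norm of the $k$ largest entries. Spurious local minimizers, in contrast, are still present with constant probability up to $m=2^n$.
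\end{abstract}

\section{Introduction}

We study the amplitude formulation of phase retrieval as a DC program:
\begin{equation}\label{eq:main}
\min_{\x\in\R^n}\ F(\x)\triangleq\frac1{2m}\big\||\G\x|-\y\big\|^2
=\underbrace{\frac{\|\G\x\|^2+\|\y\|^2}{2m}}_{f(\x)}-\underbrace{\frac1m\sum_{j=1}^m y_j|\ba_j^T\x|}_{g(\x)} .
\end{equation}
Three assumptions are in force throughout. \itm{i} The rows $\ba_j^T$ of $\G\in\R^{m\times n}$ are independent standard Gaussian vectors, and $n\ge2$. \itm{ii} The signal $\xs\in\R^n$ is a fixed unit vector. \itm{iii} The data are noiseless: $\y=|\w|$ with $\w\triangleq\G\xs$. The function $f$ is a convex quadratic. The function $g$ is convex, nonsmooth and nonseparable.

\run{Optimality conditions in DC programming.} Methods that linearize $g$ reach critical points \cite{PL97}. More careful methods reach directional points \cite{PRA17}, and this remains the target of recent work \cite{FY26,GH26,LHP26}. Yuan \cite{Yuan23} proposed to keep $g$ intact and to minimize globally along one coordinate at a time. The fixed points of that method are the \emph{coordinate-wise stationary points}. Under an assumption on $g$, Yuan obtained the hierarchy
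\[
\{\text{global minimizers}\}\subseteq\{\text{coordinate-wise stationary}\}\subseteq\{\text{directional}\}\subseteq\{\text{critical}\}.
\]
Related conditions, for single coordinates and for blocks, were introduced in sparse optimization in \cite{BE13,YSZ20}.

\run{The strength of the hierarchy.} The inclusions do not say how much is gained by moving one level up. The evidence in \cite{Yuan23} consists of examples in at most three variables and of experiments. One would like to know whether global search along $n$ fixed lines can remove \emph{all} bad local minimizers of a high-dimensional learning problem, and how much data this takes. We answer both questions for Problem \eqref{eq:main}.

\run{Contributions.} Let $b_k$ be the Euclidean norm of the $k$ largest entries of $\xs$ in magnitude, so that $b_1=\|\xs\|_\infty$ and $b_k\ge\sqrt{k/n}$. Define
\begin{equation}\label{eq:mk}
m_k\triangleq n\,b_k^{-5}\log(2/b_k).
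\end{equation}
\itm{i} If $m\ge Cm_k$ and the proximal parameter is at most $b_k^2/10$, then with high probability the only block-$k$ stationary points are $\pm\xs$ (Theorem \ref{thm:upper}). The case $k=1$ is coordinate-wise stationarity. \itm{ii} This sample size is optimal up to a constant factor, logarithm included, for every signal and every $k\le n/\log^2n$. If $Cn\le m\le cm_k$, a spurious block-$k$ stationary point exists with constant probability (Theorem \ref{thm:lower}). \itm{iii} Under the conditions of (i) with $k=1$, Yuan's randomized method converges linearly to a global minimizer from every initial point (Theorem \ref{thm:conv}). No error bound is assumed, and the subproblems remain nonconvex. For comparison, the construction behind (ii) also shows that spurious directional points survive with constant probability up to $m=2^n$ (Proposition \ref{prop:local}).

\run{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the $i$-th coordinate vector, $\odot$ for the entrywise product, and $t_+=\max(t,0)$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The subscript $S$ selects the rows or entries indexed by $S$. The letters $C,c$ denote positive absolute constants that may change from line to line. We put $\kappa\triangleq2/\pi$, $\bar F\triangleq\E F$ and $\bar g\triangleq\E g$.

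\section{Motivating Application}

Problem \eqref{eq:main} is the generalized linear regression model of \cite[Application III]{Yuan23} with the absolute value as link function. The Gaussian model is invariant under rotations. Statements about its critical points, directional points or local minimizers therefore cannot depend on the direction of the signal. Coordinate-wise stationarity refers to a basis, and \eqref{eq:mk} describes exactly how the signal enters.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Signal & Block size & Order of $m_k$\\
\hline
One entry of constant magnitude & $1$ & $n$\\
$\ell$ nonzero entries of equal magnitude & $1$ & $n\,\ell^{5/2}\log(2\ell)$\\
Typical point of the unit sphere & $1$ & $n^{7/2}/\log^{3/2}n$\\
All entries of equal magnitude & $1$ & $n^{7/2}\log n$\\
All entries of equal magnitude & $k$ & $n\,(n/k)^{5/2}\log(2n/k)$\\
\hline
\end{tabular}
\end{center}

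\section{Related Work}

\itm{i} Exact coordinate descent. The linear rate proved in \cite{Yuan23} is a rate of convergence to a stationary point. It requires an error bound, weak convexity of $-g$, and a proximal parameter large enough to make the subproblems convex. In \eqref{eq:main} the function $-g$ is not weakly convex. Zeng and So \cite{ZS17} apply exact coordinate minimization to the quartic intensity loss. They prove convergence to stationary points, and linear convergence to the signal from a nearby start.

\itm{ii} Algorithms for the amplitude loss. After a spectral initialization, gradient methods \cite{ZZLC17,WGE18} and, for complex data, alternating projections \cite{Wal18} need only $m=O(n)$ measurements. Stochastic gradient descent with fresh samples needs no special initialization \cite{TV23}. Our results do not lower the number of measurements needed for phase retrieval. They measure the strength of an optimality condition, so they have to cover every point, including points that depend on the data.

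\itm{iii} Landscapes. Spurious local minimizers are absent, at nearly linear or linear sample sizes, for the quartic loss \cite{SQW18} and for smoothed amplitude losses \cite{CHLW22}. McRae \cite{McR25} obtains a benign landscape for the unsmoothed loss after overparametrization, and leaves open whether overparametrization is needed. Wang, D\'iaz and Jiang \cite{WDJ26} show for robust phase retrieval that a benign population landscape need not pass to a nonsmooth empirical loss. These works concern local optimality. We know of no earlier sample-size bound, upper or lower, for the global optimality of coordinate-wise stationary points of \eqref{eq:main}.

\itm{iv} Moment methods. Our lower bound uses a weighted second moment, an idea due to Achlioptas and Peres \cite{AP04}. It is applied to a smoothed Kac--Rice count of stationary points. For Kac--Rice computations in smooth models see \cite{Sub17,MBB26}. The main new ingredient is a weight that protects a stationary point against sparse moves of every length.

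\section{Coordinate Descent and Block Stationarity}

We recall \textit{\textbf{CD-SNCA}}, the method of \cite{Yuan23}, with the random selection rule. With the coordinate Lipschitz constants $\|\G e_i\|^2/m$, its quadratic model of $f$ is exact. Given $\x^0$ and a proximal parameter $\theta\ge0$, iteration $t$ is as follows.
\begin{itemize}
\item[(\textbf{S1})] Draw $i^t$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item[(\textbf{S2})] Find a global minimizer $\bar\eta^t$ of $\eta\mapsto F(\x^t+\eta e_{i^t})+\frac\theta2\eta^2$.
\item[(\textbf{S3})] Put $\x^{t+1}=\x^t+\bar\eta^te_{i^t}$.
\end{itemize}
The function in (\textbf{S2}) has at most $m+1$ quadratic pieces, so sorting its breakpoints solves the step in $O(m\log m)$ operations. For a unit vector $\bv$ we denote the gain of an exact step by
\[
\Delta_{\bv}(\x)\triangleq F(\x)-\min_{\eta\in\R}\Big\{F(\x+\eta\bv)+\frac\theta2\eta^2\Big\}.
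\]

\begin{definition}[Block-$k$ Stationary Point]
A point $\x$ is block-$k$ stationary if $F(\x)\le F(\x+\bd)+\frac\theta2\|\bd\|^2$ for every $k$-sparse $\bd$.
\end{definition}

\noindent\textbf{Remarks.} \itm{i} For $k=1$ this is the coordinate-wise stationarity of \cite{Yuan23}. The condition becomes stronger as $k$ grows and as $\theta$ decreases. \itm{ii} The loss in \cite{Yuan23} is not divided by $m$. In that scaling, our condition $\theta\le b_k^2/10$ below reads $\theta\le mb_k^2/10$. It then holds for every $\theta\le1$ at the sample sizes of Theorem \ref{thm:upper}.

\section{Theoretical Analysis}

We begin with two facts about the population loss. The proofs of all results are in Appendix \ref{app:proofs}. Define the ring
\[
\ring\triangleq\{\x:\ \la\x,\xs\ra=0,\ \|\x\|=\kappa\}.
\]

\begin{lemma}\label{lem:pop}
Let $\x\ne\mathbf0$, $R=\|\x\|$ and $u=\la\x,\xs\ra$.

\noindent\textbf{(a)} The function $\bar g$ is $C^2$ away from the origin, with $\|\nabla^2\bar g(\x)\|\le2/R$. It is $C^\infty$ away from the line $\R\xs$.

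\noindent\textbf{(b)} $\nabla\bar F$ vanishes on $\ring\cup\{\pm\xs\}$, and $\|\nabla\bar F(\x)\|\ge c\dist(\x,\ring\cup\{\pm\xs\})$.

\noindent\textbf{(c)} We have $\bar F(\x)\ge\frac{1-\kappa}2\dist(\x,\{\pm\xs\})^2$ and
\[
\frac{(R-\kappa)^2}2-\frac{(1-\kappa)u^2}{R}\ \le\ \bar F(\x)-\frac{1-\kappa^2}2\ \le\ \frac{(R-\kappa)^2}2-\frac{\kappa u^2}{2R}.
\]
\end{lemma}

The ring consists of saddle points. A short step along a given coordinate may fail to descend from it, because the change in $R$ can cost more than the change in $u$ gains. A global line search can instead reflect the coordinate through zero. This creates correlation with $\xs$ and almost preserves the norm.

\begin{lemma}[Reflection Step]\label{lem:reflect}
Let $\x_0\in\ring$, and let $\bv$ be a unit vector with $|\la\bv,\xs\ra|\ge b>0$. There is an $\eta$ with $b/4\le|\eta|\le2$ and $\bar F(\x_0+\eta\bv)\le\bar F(\x_0)-b^2\eta^2/4$.
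\end{lemma}

\subsection{Optimality Analysis}

\begin{theorem}[Global Optimality]\label{thm:upper}
There are absolute constants $C,c>0$ with the following property. Let $0<b\le1$, $0\le\theta\le b^2/10$ and $m\ge Cnb^{-5}\log(2/b)$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:eb}
\Delta_{\bv}(\x)+\sum_{i=1}^n\Delta_{e_i}(\x)\ge c\,b^6F(\x)
\qquad\text{and}\qquad F(\x)\ge\frac1{10}\dist(\x,\{\pm\xs\})^2
\end{equation}
for all $\x\in\R^n$ and all unit vectors $\bv$ with $|\la\bv,\xs\ra|\ge b$.

In particular, if $1\le k\le n$, $m\ge Cm_k$ and $\theta\le b_k^2/10$, then with probability at least $1-e^{-n}$ the only block-$k$ stationary points are $\pm\xs$.
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $\xs$ be any unit vector, $1\le k\le n/\log^2n$, and $Cn\le m\le c\,m_k$. With probability at least $c$, the function $F$ has a strict local minimizer $\xt$ such that
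\[
F(\xt)\ge\frac14,\qquad|\la\xt,\xs\ra|\le\frac{C\sqrt n}m,\qquad F(\xt+\bd)>F(\xt)\ \text{ for every $k$-sparse }\bd\ne\mathbf0 .
\]
This point is block-$k$ stationary for every $\theta\ge0$.
\end{theorem}

\noindent\textbf{Remarks.} \itm{i} The exponent $5$ has a short explanation. A reflection step of length about $b$ gains $b^4$. It crosses about $mb$ of the hyperplanes $\ba_j^T\x=0$, so its effect on $F$ has variance about $b^3/m$. At a given point, the sample cancels the gain with probability about $\exp(-mb^5)$. The ring has about $b^{-n}$ distinguishable locations at scale $b$, and balancing the two gives \eqref{eq:mk}. \itm{ii} This count does not prove Theorem \ref{thm:lower}. The exceptional point must also be exactly stationary, and it must resist all sparse moves of all other lengths.

A simpler version of the same construction gives the comparison with the lower levels of the hierarchy.

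\begin{proposition}\label{prop:local}
If $Cn\le m\le2^n$, then with probability at least $c$ the function $F$ has a strict local minimizer $\xt$ with $F(\xt)\ge1/4$, near which $g$ is linear.
\end{proposition}

\noindent\textbf{Remarks.} This point is a directional point. It is also a fixed point of the methods in \cite{Yuan23} that linearize $g$: multi-stage convex relaxation, the proximal DC algorithm, and the convex variant \textit{\textbf{CD-SCA}}. Hence, for $Cm_1\le m\le2^n$ and $\theta\le b_1^2/10$, with constant probability
\[
\{\text{global minimizers}\}=\{\text{coordinate-wise stationary points}\}\subsetneq\{\text{directional points}\}.
\]

\subsection{Convergence Analysis}

\begin{theorem}[Convergence from Every Initial Point]\label{thm:conv}
Let $b=\|\xs\|_\infty$.

\noindent\textbf{(a)} Let $m\ge Cm_1$ and $0\le\theta\le b^2/10$. With probability at least $1-e^{-n}$ over $\G$, the iterates of \textbf{CD-SNCA} satisfy, for every $\x^0$ and every $t$,
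\[
\frac1{10}\E\big[\dist(\x^t,\{\pm\xs\})^2\big]\le\E[F(\x^t)]\le\Big(1-\frac{cb^6}n\Big)^tF(\x^0).
\]
The expectation is over the choice of coordinates. If $F(\x^0)\le c$, the factor improves to $(1-c/n)^t$.

\noindent\textbf{(b)} Let $Cn\le m\le cm_1$. With probability at least $c$, there is a nonempty open set on which $F\ge1/4$ and which \textbf{CD-SNCA} never leaves, for any $\theta\ge0$ and any order of the coordinates.
\end{theorem}

\noindent\textbf{Remarks.} The initial point in part (a) may depend on $\G$. It may be a spurious local minimizer from Proposition \ref{prop:local}.

\begin{thebibliography}{99}\small
\bibitem{AP04} D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.}, 2004.
\bibitem{BE13} A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 2013.
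\bibitem{CHLW22} J.-F. Cai, M. Huang, D. Li and Y. Wang. Solving phase retrieval with random initial guess is nearly as good as by spectral initialization. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{Ess66} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete}, 1966.
\bibitem{FY26} Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
\bibitem{GH26} D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.
\bibitem{LHP26} H. A. Le Thi, V. N. Huynh and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.
\bibitem{MBB26} A. Maillard, T. Bonnaire and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.
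\bibitem{Mau03} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 2003.
\bibitem{McR25} A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045, 2025.
\bibitem{PRA17} J.-S. Pang, M. Razaviyayn and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.}, 2017.
\bibitem{PL97} T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. \emph{Acta Math. Vietnam.}, 1997.
\bibitem{Sid67} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 1967.
\bibitem{Sub17} E. Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.}, 2017.
\bibitem{SQW18} J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.}, 2018.
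\bibitem{TV23} Y. S. Tan and R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wal18} I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{WGE18} G. Wang, G. B. Giannakis and Y. C. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{WDJ26} P. Wang, M. D\'iaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
\bibitem{Yuan23} G. Yuan. Coordinate descent methods for DC minimization: optimality conditions and global convergence. \emph{AAAI}, 2023. arXiv:2109.04228.
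\bibitem{YSZ20} G. Yuan, L. Shen and W.-S. Zheng. A block decomposition algorithm for sparse optimization. \emph{KDD}, 2020.
\bibitem{ZS17} W.-J. Zeng and H. C. So. Coordinate descent algorithms for phase retrieval. arXiv:1706.03474, 2017.
\bibitem{ZZLC17} H. Zhang, Y. Zhou, Y. Liang and Y. Chi. A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. \emph{J. Mach. Learn. Res.}, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix \ref{app:proofs} contains the proofs. Appendix \ref{app:disc} discusses the scope of the results.

\section{Mathematical Proofs}\label{app:proofs}

We use Bernstein's inequality, covering numbers and singular value bounds for matrices with independent sub-Gaussian rows \cite{Ver18}. We also use the Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz inequalities, and the following three facts.
\begin{itemize}
\item[(T1)] For i.i.d.\ $X_j\ge0$ and $\tau>0$, $\PP(\frac1m\sum_jX_j\le\E X_1-\tau)\le\exp(-m\tau^2/(2\E X_1^2))$ \cite{Mau03}.
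\item[(T2)] For a random vector $\Y\in\R^6$ and $\tau>0$, $\sup_{\bv}\PP(\|\Y-\bv\|\le1)\le C(\tau)\int_{\|\mathbf t\|\le\tau}|\E e^{\mathrm i\la\mathbf t,\Y\ra}|\,d\mathbf t$ \cite{Ess66}.
\item[(T3)] For a centered Gaussian measure, a symmetric convex set $B$ and a symmetric slab $B'$, $\PP(B\cap B')\ge\PP(B)\PP(B')$ (the Khatri--\v{S}id\'ak inequality; see \cite{Sid67}).
\end{itemize}

\subsection{Proof for Lemma \ref{lem:pop}}

Write $u=R\sin\varphi$ with $|\varphi|\le\pi/2$. The formula for the absolute moment of a Gaussian pair gives
\[
\bar g(\x)=\kappa R\,\Gamma(\varphi),\qquad\Gamma(\varphi)=\cos\varphi+\varphi\sin\varphi,\qquad\bar F(\x)=\frac{R^2+1}2-\kappa R\,\Gamma(\varphi).
\]
Here $\Gamma'=\varphi\cos\varphi$. Off the line $\R\xs$, the eigenvalues of $\nabla^2\bar g$ belong to $\{0,\ \kappa\cos\varphi/R,\ 2\kappa\cos\varphi/R\}$. They tend to zero at nonzero points of that line. This proves (a).

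Next,
\[
\|\nabla\bar F(\x)\|^2=(R-\kappa\Gamma(\varphi))^2+\kappa^2\varphi^2\cos^2\varphi .
\]
We have $\kappa\Gamma(0)=\kappa$, $\kappa\Gamma(\pm\pi/2)=1$ and $|\varphi|\cos\varphi\ge c\min\{|\varphi|,\pi/2-|\varphi|\}$. This proves (b).

With $q=u/R$ we have $\Gamma-1=\int_0^q\arcsin t\,dt$. This lies between $q^2/2$ and $(\pi/2-1)q^2$, which gives the two-sided bound in (c). It also gives $\kappa R\Gamma\le\kappa R+(1-\kappa)|u|$. Therefore $\bar F\ge\frac\kappa2(R-1)^2+\frac{1-\kappa}2(R^2+1-2|u|)$, which is the remaining claim. \qed

\subsection{Proof for Lemma \ref{lem:reflect}}

Replacing $\bv$ by $-\bv$ if necessary, assume $a\triangleq\la\x_0,\bv\ra\ge0$. Take $\eta=-(2a+b/4)$, so that $b/4\le|\eta|\le2$. At $\x_0+\eta\bv$ we have $|u|\ge b|\eta|$ and $R^2-\kappa^2=\eta(\eta+2a)=b|\eta|/4$. Thus $R\le1$ and $0\le R-\kappa\le b|\eta|/(8\kappa)$. By Lemma \ref{lem:pop}(c),
\[
\bar F(\x_0+\eta\bv)-\bar F(\x_0)\le\Big(\frac1{128\kappa^2}-\frac\kappa2\Big)b^2\eta^2\le-\frac{b^2\eta^2}4 .
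\]
This proves the lemma. \qed

\subsection{Proof for Theorem \ref{thm:upper}}

At the sample size \eqref{eq:mk}, the first-order sampling error along a reflection step can be much larger than its gain. We cancel this error by pairing the step with a short step in the opposite direction. Put $p\triangleq b^2/10$, and for any function $U$ define
\[
T_U(\x,\bd)\triangleq U(\x+\bd)-U(\x)+\frac{U(\x-p\bd)-U(\x)}p .
\]

\begin{lemma}\label{lem:unif}
Fix $\varepsilon,\varepsilon_0\in(0,1/4)$. If $m\ge C(\varepsilon,\varepsilon_0)\,nb^{-5}\log(2/b)$, the following hold with probability at least $1-e^{-n}$.

\noindent\textbf{(a)} $\|\G^T\G/m-\I\|\le\varepsilon b^2$, and $\#\{j:|w_j|\le\sqrt{\varepsilon_0}\}\le2\sqrt{\varepsilon_0}\,m$.

\noindent\textbf{(b)} $\|\G_S\|^2\le C|S|\log(em/|S|)$ whenever $|S|\ge n$, with $C$ absolute.

\noindent\textbf{(c)} $\|\ze-\nabla\bar g(\x)\|\le\varepsilon b^2$ for all $\x\ne\mathbf0$ and all $\ze\in\partial g(\x)$.

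\noindent\textbf{(d)} $T_g(\x,\bd)\ge T_{\bar g}(\x,\bd)-\varepsilon b^2\|\bd\|^2$ whenever $\frac12\le\|\x\|\le1$ and $\frac b4\le\|\bd\|\le2$.
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from singular value bounds, a binomial tail bound and a union bound over $S$. On the event (a), both $g$ and $\bar g$ are $2$-Lipschitz.

\textbf{(c)} By homogeneity, let $\|\x\|=1$. Put $\delta=c\varepsilon b^2$. For fixed $\x$ and $\|\bd\|=\delta$, the summands of $g(\x+\bd)-g(\x)$ have sub-exponential norm at most $C\delta$. Their average is within $\delta^2$ of its mean, except with probability $2e^{-cm\delta^2}$. A $\delta^2$-net of the pairs $(\x,\bd)$ has at most $(C/\delta^2)^{2n}$ elements. A union bound and Lipschitz continuity give an error of at most $C\delta^2$ for all pairs. By convexity and Lemma \ref{lem:pop}(a),
\[
\la\ze,\bd\ra\le g(\x+\bd)-g(\x)\le\la\nabla\bar g(\x),\bd\ra+C\delta^2 .
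\]
Maximizing over $\bd$ gives $\|\ze-\nabla\bar g(\x)\|\le C\delta\le\varepsilon b^2$.

\textbf{(d)} Fix $(\x,\bd)$. For one row write $z=\ba^T\x$, $t=\ba^T\bd$ and $w=\ba^T\xs$. The corresponding summand $X$ of $T_g$ satisfies
\[
0\le X\le2|w||t|\,\mathbf 1\{|z|\le|t|\}.
\]
We claim that $\E X^2\le C\|\bd\|^3$. This is clear if $\|\bd\|\ge1/4$. Otherwise write $t=t_\perp+\lambda z$ and $w=w_\perp+\lambda'z$, where $(t_\perp,w_\perp)$ is independent of $z$, $|\lambda|\le1/2$ and $|\lambda'|\le2$. On $\{|z|\le|t|\}$ we have $|z|\le|t|\le2|t_\perp|$. Since $z$ has a bounded density,
\[
\E X^2\le C\,\E\big[(|w_\perp|+|t_\perp|)^2|t_\perp|^3\big]\le C\|\bd\|^3 .
\]
By (T1), the inequality in (d) with $\varepsilon/2$ in place of $\varepsilon$ fails with probability at most
\[
\exp(-c\varepsilon^2mb^4\|\bd\|)\le\exp(-c\varepsilon^2mb^5/4).
\]
Both $T_g$ and $T_{\bar g}$ are $(C/p)$-Lipschitz. It therefore suffices to take a union bound over a net of mesh $c\varepsilon b^6$, which has at most $(C/(\varepsilon b^6))^{2n}$ elements.
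\end{proof}

We choose small absolute constants $\varepsilon_0$ and $\varepsilon_1$, then a smaller one $\varepsilon$, and work on the event of Lemma \ref{lem:unif}. All terms in \eqref{eq:eb} are continuous in $\x$, so assume $\x\ne\mathbf0$. Choose $\sg\in\{\pm1\}^m$ with $\sg\odot\G\x=|\G\x|$. Put
\[
\ze=\G^T(\y\odot\sg)/m\in\partial g(\x),\qquad\bxi=\nabla f(\x)-\ze .
\]
Since $g$ is convex and $\|\G e_i\|^2/m+\theta\le2$, we have $F(\x+\eta e_i)+\frac\theta2\eta^2\le F(\x)+\eta\xi_i+\eta^2$. Hence
\begin{equation}\label{eq:gradgain}
\textstyle\sum_i\Delta_{e_i}(\x)\ge\|\bxi\|^2/4 .
\end{equation}

\run{Case 1: $\dist(\x,\{\pm\xs\})\le\varepsilon_0$.} This is the local regularity argument of \cite{ZZLC17,WGE18}. By symmetry, assume that $\bd=\x-\xs$ has norm at most $\varepsilon_0$. On $S=\{j:\sigma_jw_j<0\}$ we have $|w_j|\le|\ba_j^T\bd|$. Thus
\[
|S|\le2\sqrt{\varepsilon_0}\,m+\|\G\bd\|^2/\varepsilon_0\le4\sqrt{\varepsilon_0}\,m .
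\]
Lemma \ref{lem:unif}(b), applied to a superset of $S$ if necessary, gives $\|\G_S\|^2\le m/8$ for small $\varepsilon_0$. Consequently
\[
\la\bxi,\bd\ra=\frac{\|\G\bd\|^2+2\la\w_S,\G_S\bd\ra}m\ge\frac{\|\bd\|^2}2,\qquad
\frac{\|\bd\|^2}4\le\frac{\|\G_{S^c}\bd\|^2}{2m}\le F(\x)\le\|\bd\|^2 .
\]
By \eqref{eq:gradgain}, $\sum_i\Delta_{e_i}(\x)\ge F(\x)/16$.

\run{Case 2: $\|\x-\x_0\|\le\varepsilon_1b^2$ for some $\x_0\in\ring$.} Let $\bd=\eta\bv$ be the step of Lemma \ref{lem:reflect} at $\x_0$. Put $B(\x,\bd)=\bar F(\x+\bd)-\bar F(\x)-\la\nabla\bar F(\x),\bd\ra$. Then
\[
|B(\x,\bd)-B(\x_0,\bd)|\le C\|\x-\x_0\|\,\|\bd\|^2 .
\]
For $\|\bd\|\le1/4$ this holds because $\bar F$ has bounded third derivatives within distance $1/2$ of $\ring$. For $1/4\le\|\bd\|\le2$ it holds because $\bar F$ is Lipschitz on bounded sets and $\nabla\bar F$ is Lipschitz near $\ring$. So $B(\x,\bd)\le-b^2\|\bd\|^2/5$ for small $\varepsilon_1$.

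Convexity of $\bar g$ gives $B(\x,-p\bd)\le p^2\|\bd\|^2/2$. Also $T_{\bar F}(\x,\bd)=B(\x,\bd)+B(\x,-p\bd)/p$. Parts (a) and (d) of Lemma \ref{lem:unif} now give
\[
T_F(\x,\bd)\le\Big(-\frac15+\frac1{20}+2\varepsilon\Big)b^2\|\bd\|^2\le-\frac{b^2\|\bd\|^2}8 .
\]
On the other hand, the definition of $\Delta_{\bv}$ gives
\[
T_F(\x,\bd)\ge-(1+1/p)\Delta_{\bv}(\x)-\theta(1+p)\|\bd\|^2/2 .
\]
Since $\theta\le b^2/10$ and $\|\bd\|\ge b/4$, we obtain $\Delta_{\bv}(\x)\ge cb^6$. In this case $F(\x)\le C$.

\run{Case 3: all other points.} Lemma \ref{lem:pop}(b) gives $\|\nabla\bar F(\x)\|\ge c\min(\varepsilon_0,\varepsilon_1)\,b^2(1+\|\x\|)$. Lemma \ref{lem:unif} gives $\|\bxi-\nabla\bar F(\x)\|\le\varepsilon b^2(1+\|\x\|)$. For small $\varepsilon$ we get $\|\bxi\|^2\ge cb^4(1+\|\x\|)^2\ge cb^4F(\x)$, and \eqref{eq:gradgain} applies.

\medskip
This proves the first inequality in \eqref{eq:eb}. The second was proved in Case 1 near $\pm\xs$. Elsewhere, use $g(\x)=\la\ze,\x\ra$ and $\bar g(\x)=\la\nabla\bar g(\x),\x\ra$ to get $|F(\x)-\bar F(\x)|\le\varepsilon(1+\|\x\|)^2$. Then apply Lemma \ref{lem:pop}(c), with $\varepsilon$ small compared with $\varepsilon_0^2$.

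For the last assertion, let $\bv$ be the normalized restriction of $\xs$ to its $k$ largest entries. It is $k$-sparse, and $\la\bv,\xs\ra=b_k$. At a block-$k$ stationary point all the gains in \eqref{eq:eb} vanish, so the point is $\pm\xs$. \qed

\subsection{Proof for Theorem \ref{thm:lower} and Proposition \ref{prop:local}}

We look for a point near $\ring$ that has unusually few hyperplanes $\ba_j^T\x=0$ close to it. Step 1 defines a weighted count of such points. Steps 2 and 3 show that the points counted are the required stationary points. Steps 4 to 6 bound the second moment.

\subsubsection*{Step 1: the weighted count}

The construction uses a large constant $A\ge2$ and a small constant $c_*\in(0,1]$. Generic constants $C,c$ do not depend on these two. In both statements $m/n\to\infty$ forces $n\to\infty$. We write $o(1)$ for quantities that tend to zero as $m/n\to\infty$ with the constants fixed, uniformly in everything else.

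Let $\gamma\triangleq C_0n/m$, where the absolute constant $C_0$ is chosen in Step 2. For Theorem \ref{thm:lower}, assume $m\le c_*m_k$ and define $\beta$ and $L$ by
\[
m=c_*\,n\beta^{-5}\log(2/\beta),\qquad L\triangleq n/\log^{3/2}n .
\]
For large $m/n$ we then have
\begin{equation}\label{eq:scales}
\sqrt{k/n}\le b_k\le\beta=o(1),\qquad n/m=o(\beta^4),\qquad L\le m\beta^5,\qquad m\le n^4\le2^n .
\end{equation}
Define the depletion profile
\[
D(t)\triangleq\begin{cases}1,&0\le t\le\gamma,\\ A\beta^2+\sqrt{L/(mt)},&\gamma<t\le A\beta,\\ 0,&t>A\beta.\end{cases}
\]
The gap $[0,\gamma]$ will produce an exact local minimizer. The term $A\beta^2$ will defeat reflection steps. The square root will absorb sampling fluctuations at intermediate scales. For Proposition \ref{prop:local}, take $D=\mathbf 1_{[0,\gamma]}$ instead.

Let $\phi$ be the standard normal density and $\bar D=\int D(|z|)\phi(z)\,dz$. In both cases $0\le D\le1$ and $\bar D=o(1)$. For Theorem \ref{thm:lower}, \eqref{eq:scales} gives
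\[
\bar D\le\gamma+A^2\beta^3+2\sqrt A\,\beta^3=o(\beta^2).
\]
Put $\omega(z)\triangleq(1-D(|z|))/(1-\bar D)\le2$. Let $\nu$ be the symmetric probability law with density $\omega\phi$, and set
\[
r\triangleq\sqrt\kappa\;\E_\nu|z|\big/\E_\nu z^2=\kappa+O(\bar D).
\]

Let $\mathbb S$ be the unit sphere of the hyperplane orthogonal to $\xs$, and let $N=n-2$. For $\s\in\mathbb S$ define
\[
\z=\G\s,\qquad\sg=\sign(\z),\qquad\ps=r\z-\y\odot\sg,
\]
\[
W(\s)\triangleq\prod_{j=1}^m\omega(z_j)\cdot(1+\|\ps\|^2)^{N/2}\exp\big(-\tfrac12\|\G^T\ps\|^2\big).
\]
When $W(\s)>0$ we have $\G^T\ps=m\nabla F(r\s)$. Put
\[
\xt\triangleq r\s-(\G^T\G)^{-1}\G^T\ps,\qquad\epsilon_m\triangleq C\big(\bar D+\sqrt{n/m}\big).
\]
Let $\mathcal E(\s)$ be the intersection of the following events.
\begin{itemize}
\item[(E1)] $\|\G^T\G/m-\I\|\le\epsilon_m$, $\ \max_j\|\ba_j\|\le C\sqrt n$, and $\|\G^T\ps\|\le C\sqrt n$.
\item[(E2)] $\big|\|\ps\|^2/m-(1-\kappa^2)\big|\le\epsilon_m$.
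\item[(E3)] $\|\G_S\|^2\le C\sqrt{|S|m}$ for all $|S|\ge n$, and $\#\{j:|z_j|\le\delta\}\le C\delta m$ for all $\delta\ge\sqrt{n/m}$.
\item[(E4)] $F(\xt+\bd)>F(\xt)$ for all $k$-sparse $\bd\ne\mathbf0$. This event is omitted for Proposition \ref{prop:local}.
\end{itemize}
We will show that
\[
Z\triangleq\int W(\s)\mathbf 1_{\mathcal E(\s)}\,d\mu(\s)
\]
satisfies $\E Z\ge c/m$ and $\E Z^2\le C/m^2$. The measure $\mu$ comes from the next lemma, with an absolute $\varepsilon$ fixed in Step 6.

\begin{lemma}\label{lem:prior}
For each $\varepsilon\in(0,1/6)$ there is a $K$ with the following property for all large $n$. There is a probability measure $\mu$ on $\mathbb S$, supported on $\{\|\s\|_\infty\le K/\sqrt n\}$ and at most $e^n$ times the uniform measure, such that for all $\s'\in\mathbb S$,
\[
\int(1-\la\s,\s'\ra^2)^{-(1-3\varepsilon)n/2}\,d\mu(\s)\le C(\varepsilon).
\]
\end{lemma}

\begin{proof}
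Let $\bxi$ be a standard Gaussian vector in the hyperplane orthogonal to $\xs$, and let $B=\{\|\bxi\|_\infty\le K/2\}$. By (T3), $\PP(B)\ge e^{-\tau n}$, where $\tau\to0$ as $K\to\infty$. Take $K$ so large that $\tau<\varepsilon^2$ and $\PP(\|\bxi\|^2<(1-\varepsilon)n)\le\PP(B)/2$ for large $n$.

Let $\mu$ be the law of $\bxi/\|\bxi\|$ conditioned on $B\cap\{\|\bxi\|^2\ge(1-\varepsilon)n\}$. It has the stated support, and it is at most $2e^{\tau n}$ times the uniform measure. With $q=\la\s,\s'\ra$, (T3) also gives $\mu(|q|>t)\le4e^{-(1-\varepsilon)nt^2/2}$.

On $\{q^2\le\varepsilon\}$ the integrand is at most $e^{(1-2\varepsilon)nq^2/2}$, so this region contributes $C(\varepsilon)$. Under the uniform measure, $q$ has density at most $C\sqrt n(1-q^2)^{(n-4)/2}$. The other region therefore contributes at most $C\sqrt n\,e^{\tau n}(1-\varepsilon)^{3\varepsilon n/2-2}$, which tends to zero.
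\end{proof}

\subsubsection*{Step 2: the first moment and the local minimizer}

Fix $\s$, and let $\bP$ be the projector onto $\{\s,\xs\}^\perp$. The objects $\z$, $\w$ and $\G\bP$ are independent. Given $(\z,\w)$, the variable $(1+\|\ps\|^2)^{N/2}e^{-\|\bP\G^T\ps\|^2/2}$ has mean one. Therefore
\begin{equation}\label{eq:planted}
\E[W(\s)\mathbf 1_{\mathcal E(\s)}]=\E_{\QQ}\big[e^{-(\la\z,\ps\ra^2+\la\w,\ps\ra^2)/2}\,\mathbf 1_{\mathcal E(\s)}\big],
\end{equation}
where $\QQ$ is the following probability law. The variables $z_j\sim\nu$, $w_j\sim\mathcal N(0,1)$, and the rows of a matrix $\bH$, distributed as $\mathcal N(\mathbf0,\bP)$, are all independent. Moreover
\[
\G=\G_0-\lambda\hat\ps\h^T,\qquad\G_0=\z\s^T+\w(\xs)^T+\bH,
\]
with $\hat\ps=\ps/\|\ps\|$, $\ \h=\bH^T\hat\ps$ and $\lambda=1-(1+\|\ps\|^2)^{-1/2}$. Indeed, in each of the $N$ remaining directions the weight changes the covariance from $\I$ to $(\I+\ps\ps^T)^{-1}$.

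The rows of $\G_0$ are i.i.d.\ and sub-Gaussian, with covariance $\I+O(\bar D)\s\s^T$. Also $\h\sim\mathcal N(\mathbf0,\bP)$, and both $\|\G-\G_0\|$ and $\|\bP\G^T\ps\|$ are at most $\|\h\|$. Since $m\le2^n$, the standard bounds give $\|\h\|\le C\sqrt n$ and (E1)--(E3), except possibly the bound on $\|\G^T\ps\|$, outside an event of $\QQ$-probability $Ce^{-2n}\le Cm^{-2}$. If that last bound then fails, the exponential in \eqref{eq:planted} is at most $e^{-2n}$.

By the choice of $r$, the i.i.d.\ variables $z_j\psi_j=rz_j^2-y_j|z_j|$ are centered. The Berry--Esseen inequality gives $\QQ(|\la\z,\ps\ra|\le C)\ge m^{-1/2}$ for a large constant $C$.

Given $(\z,\y)$, the variable $\la\w,\ps\ra$ is a Rademacher sum with coefficients $y_j\psi_j$. By Chebyshev's inequality, outside probability $C/m$ we have $cm\le\sum_j(y_j\psi_j)^2\le Cm$ and $\sum_j|y_j\psi_j|^3\le Cm$. On this event, Berry--Esseen gives $|\la\w,\ps\ra|\le C$ with conditional probability at least $m^{-1/2}$. So the exponential in \eqref{eq:planted} has mean at least $c/m$.

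Step 3 shows that requiring (E4) removes only $O(m^{-2})$ of $\QQ$-probability. It follows that
\begin{equation}\label{eq:first}
\E Z\ge c/m .
\end{equation}

Now suppose that $W(\s)>0$ and that (E1) and (E2) hold. Then $|z_j|>\gamma$ for all $j$, and $\|\xt-r\s\|\le C\sqrt n/m$. We choose $C_0$ so that $|\ba_j^T(\xt-r\s)|\le Cn/m\le\gamma/4$. This gives
\begin{equation}\label{eq:gap}
\sigma_j\ba_j^T\xt\ge r|z_j|-\gamma/4\ge\gamma/4\qquad\text{for all }j .
\end{equation}
Near $\xt$, the function $F$ therefore equals the strongly convex quadratic $\|\G\x-\y\odot\sg\|^2/(2m)$, whose minimizer is $\xt$. Hence $\xt$ is a strict local minimizer of $F$, and
\begin{equation}\label{eq:value}
F(\xt)=\frac{1-\kappa^2}2+o(1)\in\Big[\frac14,\frac13\Big],\qquad|\la\xt,\xs\ra|\le\frac{C\sqrt n}m .
\end{equation}

\subsubsection*{Step 3: stability against all sparse moves}

This step is needed only for Theorem \ref{thm:lower}. We work under $\QQ$, on (E1) and (E2), with $\|\s\|_\infty\le K/\sqrt n$. Since $\nabla F(\xt)=\mathbf0$,
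\[
F(\xt+\bd)-F(\xt)=\frac{\|\G\bd\|^2}{2m}-X(\bd),\qquad
X(\bd)\triangleq\frac2m\sum_jy_j\big(-\sigma_j\ba_j^T\bd-|\ba_j^T\xt|\big)_+ .
\]
If $\|\bd\|\ge3$, then $F(\xt+\bd)\ge(\|\G(\xt+\bd)\|-\|\y\|)^2/(2m)>1/2$. As $\epsilon_m=o(\beta^2)$, it remains to prove
\begin{equation}\label{eq:goal}
X(\bd)\le(\tfrac12-2\beta^2)\|\bd\|^2\qquad\text{for all $k$-sparse $\bd$ with }\|\bd\|\le3 .
\end{equation}

Let $J\triangleq k\log(en/k)+\log m$. The assumption $k\le n/\log^2n$ gives $J=o(L)$ and $J\log m=o(n)$. By union bounds, outside probability $O(m^{-2})$,
\begin{equation}\label{eq:sparse}
\max_j(y_j+|z_j|)\le C\sqrt{\log m},\quad|\la\h,\bd\ra|\le C\sqrt J\|\bd\|,\quad\|\G_S\bd\|^2\le C(J+|S|\log m)\|\bd\|^2
\end{equation}
for all $k$-sparse $\bd$ and all $S$. Put $\eta_0\triangleq\gamma/\log n$, and note that $L/(m\eta_0)=o(1)$.

\run{Moves of length at most $\eta_0$.} Let $S=\{j:|\ba_j^T\bd|>\gamma/4\}$, so that $|S|\le16\|\G_S\bd\|^2/\gamma^2$. Insert this in \eqref{eq:sparse}. Since $\eta_0^2\log m=o(\gamma^2)$, we get $\|\G_S\bd\|^2\le CJ\|\bd\|^2$. By \eqref{eq:gap} and the inequality $(|t|-\gamma/4)_+\le t^2/\gamma$,
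\[
X(\bd)\le\frac{C\sqrt{\log m}}{m\gamma}\|\G_S\bd\|^2\le\frac{CJ\sqrt{\log m}}n\|\bd\|^2=o(1)\|\bd\|^2 .
\]

\run{One move of length $\eta\in[\eta_0,4]$.} Fix a $k$-sparse $\bd$ with $\|\bd\|=\eta$. By \eqref{eq:scales}, the number $\alpha\triangleq\la\bd,\s\ra$ satisfies $|\alpha|\le K\beta\eta$, and $|\la\bd,\xs\ra|\le\beta\eta$. In particular $r+\alpha$ and $\kappa+\alpha$ lie in $[1/2,1]$.

Write $(\G_0\bd)_j=\alpha z_j+t_j$. The pair $(t_j,w_j)$ is centered Gaussian and independent of $z_j$, and $t_j$ has variance $\eta^2-\alpha^2$. By \eqref{eq:sparse}, every entry of $(\G-\G_0)\bd$ has magnitude at most $C\eta\sqrt{J\log m/m}\le\beta^2\eta$. Together with \eqref{eq:gap}, this gives $X(\bd)\le\frac1m\sum_jX_j$ for the i.i.d.\ variables
\[
X_j\triangleq2y_j\big(-\sigma_jt_j+\beta^2\eta-(r+\alpha)(|z_j|-\gamma/2)\big)_+ .
\]
We have $X_j\le2y_j(|t_j|+\eta)$, and $X_j=0$ unless $|z_j|\le4(|t_j|+\eta)$. Hence $\E_{\QQ}X_j^\ell\le C^\ell\ell!\,\eta^{\ell+1}$ for integers $\ell\ge2$. For any fixed $C'$, Bernstein's inequality gives, outside probability $e^{-C'J}$,
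\begin{equation}\label{eq:bern}
\frac1m\sum_jX_j\le\E_{\QQ}X_1+o(1)\,\eta^2\sqrt{L/(m\eta)} .
\end{equation}

To bound the mean, let $\Phi(\tau)\triangleq2\E[y_1(t_1-\tau)_+]$ and $\Psi(\tau)\triangleq\Phi((r+\alpha)\tau-\beta^2\eta)$. Substitute $\tau=|z_1|-\gamma/2$ and use $\phi(\tau+\gamma/2)\le\phi(\tau)$. This gives
\[
\E_{\QQ}X_1\le\frac{I_1-I_2}{1-\bar D},\qquad I_1=2\int_0^\infty\Psi(\tau)\phi(\tau)\,d\tau,\qquad I_2=2\int_0^\infty\Psi(\tau)D(\tau+\tfrac\gamma2)\phi(\tau)\,d\tau .
\]
The corresponding integral for the population loss is known exactly:
\[
I_0\triangleq2\int_0^\infty\Phi((\kappa+\alpha)\tau)\phi(\tau)\,d\tau
=\bar g(\kappa\s+\bd)-\bar g(\kappa\s)-\la\nabla\bar g(\kappa\s),\bd\ra
=\frac{\eta^2}2-\big[\bar F(\kappa\s+\bd)-\bar F(\kappa\s)\big].
\]
The arguments of $\Phi$ in $I_0$ and $I_1$ differ by at most $\beta^2(\tau+\eta)$, and both are at least $\tau/2-\eta$. Since $|\Phi'(t)|\le Ce^{-t/\eta}$, we get $|I_1-I_0|\le C\beta^2\eta^2$ and $I_1\le C\eta^2$. Let $R=\|\kappa\s+\bd\|\ge\kappa+\alpha\ge1/2$. Lemma \ref{lem:pop}(c) now gives
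\begin{equation}\label{eq:mean}
\E_{\QQ}X_1\le\frac{\eta^2}2+C\beta^2\eta^2-\frac{(R-\kappa)^2}2-I_2 .
\end{equation}

Suppose first that $\eta\le A\beta/2$. For $0\le\tau\le\eta$, either $\tau+\gamma/2\le\gamma$, or $\gamma<\tau+\gamma/2\le2\eta\le A\beta$. In both cases $D(\tau+\gamma/2)\ge A\beta^2+\sqrt{L/(2m\eta)}$. Also $\Psi(\tau)\ge\Phi(\eta)\ge c\eta$. Therefore
\[
I_2\ge c\,\eta^2\big(A\beta^2+\sqrt{L/(m\eta)}\big).
\]

Suppose next that $\eta>A\beta/2$, and take $A\ge8K$. Then $R^2-\kappa^2=\eta^2+2\kappa\alpha\ge\eta^2/2$, so $(R-\kappa)^2\ge c\eta^4\ge cA^2\beta^2\eta^2$. Moreover $\sqrt{L/(m\eta)}\le\beta^2$ by \eqref{eq:scales}.

We now fix $A$ large in terms of $K$. In either case, \eqref{eq:bern} and \eqref{eq:mean} yield
\begin{equation}\label{eq:fixed}
X(\bd)\le(\tfrac12-5\beta^2)\eta^2 .
\end{equation}

\run{All moves.} In each $k$-dimensional coordinate subspace take a $(\beta^2/2)$-net of the unit sphere. Scale it by each of the radii $\eta_0(1+\beta^2)^i\le4$, $i\ge0$. Since $\beta^{-2}\le n/k$, this produces at most $e^{CJ}$ vectors. For large $C'$, \eqref{eq:fixed} holds for all of them outside probability $m^{-2}$.

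The convex hull of each unit net contains the ball of radius $1/(1+\beta^2)$ in its subspace. A $k$-sparse $\bd$ with $\eta_0\le\|\bd\|\le3$ is thus a convex combination of net vectors of length at most $(1+\beta^2)^2\|\bd\|$. The function $X$ is convex, so
\[
X(\bd)\le(\tfrac12-5\beta^2)(1+\beta^2)^4\|\bd\|^2 .
\]
This proves \eqref{eq:goal} and completes the proof of \eqref{eq:first}.

\subsubsection*{Step 4: reduction of the second moment}

Fix $\s,\s'\in\mathbb S$, and mark by a prime the quantities attached to $\s'$. Both $W$ and $\mathcal E$ are invariant under $\s\mapsto-\s$. We may therefore assume $q\triangleq\la\s,\s'\ra\in[0,1)$. Put $\vartheta\triangleq\sqrt{1-q^2}$ and
\[
\chi(q)\triangleq\E[\omega(z_1)\omega(z_1')]-1 .
\]
Since $\omega$ is even, its Hermite expansion shows that $\chi\ge0$ and that $\chi(q)/q^2$ is nondecreasing. We claim that
\begin{equation}\label{eq:chi}
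m\chi(q)\le Cn\min\{1,\gamma/\vartheta\}+4A^4c_*\,n\log\frac e{\max\{\vartheta,n/m\}}+o(n).
\end{equation}

To see this, write $D=D_1+D_2+D_3$, with $D_1=(1-A\beta^2)\mathbf 1_{[0,\gamma]}$ and $D_2=A\beta^2\mathbf 1_{[0,A\beta]}$. Covariance at correlation $q\ge0$ is a positive semidefinite form, so
\[
\chi(q)\le4\sum_{i=1}^3\operatorname{Cov}\big(D_i(|z_1|),D_i(|z'_1|)\big).
\]
We have $\PP(|z_1|\le\ell,\,|z_1'|\le\ell)\le\ell\min\{1,\ell/\vartheta\}$. For $D_1$ this gives the first term of \eqref{eq:chi}. For $D_2$ it gives at most $4A^4c_*n\log(e/\beta)\min\{1,\beta/\vartheta\}$. This is bounded by the second term, because $t\log(e/t)$ increases on $(0,1]$ and $\beta\ge n/m$. Finally $m\E D_3(|z_1|)^2\le L\log(1/\gamma)=o(n)$. For Proposition \ref{prop:local}, only the first term occurs.

Let $\E_q$ denote expectation when the triples $(z_j,z_j',w_j)$ are i.i.d., with their Gaussian law reweighted by $\omega(z_j)\omega(z_j')/(1+\chi(q))$. Define
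\[
\hat\rho\triangleq\frac{\la\ps,\ps'\ra}{\sqrt{(1+\|\ps\|^2)(1+\|\ps'\|^2)}},\qquad
\Y\triangleq\sum_j\Y_j,\qquad\Y_j\triangleq(\psi_j,\psi_j')\otimes(z_j,z_j',w_j)\in\R^6 .
\]
The components of $\G^T\ps$ and $\G^T\ps'$ in the span of $\s,\s',\xs$ have total squared norm at least $\|\Y\|^2/2$. Each of the $N-1$ orthogonal directions contributes the Gaussian integral
\[
\big[(1+\|\ps\|^2)(1+\|\ps'\|^2)(1-\hat\rho^2)\big]^{-1/2}.
\]
Let $\mathcal A$ be an event that depends only on $(\z,\z',\w)$, contains $\mathcal E(\s)\cap\mathcal E(\s')$, and implies (E2) for both points. Then
\begin{equation}\label{eq:pair}
M(\s,\s')\triangleq\E\big[W(\s)W(\s')\mathbf 1_{\mathcal E(\s)\cap\mathcal E(\s')}\big]
\le Cm\,e^{m\chi(q)}\,\E_q\Big[\mathbf 1_{\mathcal A}\,(1-\hat\rho^2)^{-\frac{N-1}2}e^{-\|\Y\|^2/4}\Big].
\end{equation}
Put $\lambda_0=\la\ps,\ps'\ra/\|\ps'\|^2$. Expanding the determinant gives, on $\mathcal A$,
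\begin{equation}\label{eq:det}
1-\hat\rho^2\ge c\,\big(1+\|\ps-\lambda_0\ps'\|^2\big)/m .
\end{equation}

\subsubsection*{Step 5: close pairs}

Let $\vartheta\le\vartheta_0$ for a small constant $\vartheta_0\le1/2$. Put $\varrho\triangleq\max\{\vartheta,n/m\}$, and assume $n/m\le\vartheta_0$. The generic constants in this step do not depend on $\vartheta_0$. We claim that $\mathcal E(\s)\cap\mathcal E(\s')$ implies
\begin{equation}\label{eq:repel}
\frac{\vartheta^2}{1-\hat\rho^2}\le C\varrho^{1/4}.
\end{equation}

Note that $\vartheta\le\|\s-\s'\|\le\sqrt2\,\vartheta$. On $S=\{j:\sigma_j\ne\sigma_j'\}$ we have $|z_j|+|z_j'|=|z_j-z_j'|$. Applying (E3) with $\delta=\sqrt\varrho$ gives
\[
|S|\le C\delta m+\|\z-\z'\|^2/\delta^2\le C\delta m,\qquad\text{and so}\qquad\|\G_S\|\le C\varrho^{1/8}\sqrt m .
\]
Take the inner product of the identity $r(\z-\z')=\y\odot(\sg-\sg')+\ps-\ps'$ with $\G(\s-\s')$. By (E1), this yields $m\vartheta\le C\|\G_S\|\|\y_S\|+C\sqrt n$. Thus
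\begin{equation}\label{eq:flip}
\sqrt m\,\vartheta\le C\varrho^{1/8}(1+\|\y_S\|).
\end{equation}

Since $\|\y_S\|\le\|\G_S\|$, the same identity gives $\|\ps-\ps'\|\le C\varrho^{1/8}\sqrt m$. Hence $0\le\lambda_0\le2$ for small $\vartheta_0$. For $j\in S$ we then have $|\psi_j-\lambda_0\psi_j'|\ge y_j-2|z_j-z_j'|$, so
\[
\|\y_S\|\le\|\ps-\lambda_0\ps'\|+C\varrho^{1/8}\sqrt m\,\vartheta .
\]
Insert this in \eqref{eq:flip} and absorb the last term on the left. We obtain $m\vartheta^2\le C\varrho^{1/4}(1+\|\ps-\lambda_0\ps'\|^2)$. Together with \eqref{eq:det}, this proves \eqref{eq:repel}.

Include \eqref{eq:repel} in $\mathcal A$, and require $4A^4c_*\le1/16$. By \eqref{eq:chi}, \eqref{eq:pair} and $m\le2^n$,
\[
M(\s,\s')\le e^{Cn}\varrho^{(N-1)/8-n/16}\,\vartheta^{-(N-1)}\le e^{Cn}\vartheta_0^{n/20}\,\vartheta^{-(N-1)} .
\]
Under the uniform measure on $\mathbb S$, the variable $\vartheta$ has density at most $C\sqrt n\,\vartheta^{N-1}$ on $[0,1/2]$. Also $\mu$ is at most $e^n$ times that measure. Close pairs therefore contribute at most $e^{Cn}\vartheta_0^{n/20}$ to $\E Z^2$. We fix the absolute constant $\vartheta_0$ so that this is at most $4^{-n}\le m^{-2}$.

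\subsubsection*{Step 6: separated pairs}

Now let $\vartheta\ge\vartheta_0$, that is, $q\le q_1\triangleq\sqrt{1-\vartheta_0^2}$. Let $\mathcal A$ be the event that (E2) holds for both points.

\run{Anti-concentration.} The law of $(z_1,z_1',w_1)$ has density at least $c$ on the two boxes $[1,2]^2\times[1,2]$ and $[1,2]^2\times[-2,-1]$. A linear functional of $\Y_1$ has the form $\psi_1\ell+\psi_1'\ell'$, where $\ell,\ell'$ are linear forms in $(z_1,z_1',w_1)$.

If this functional is constant on the first box, then $(rz_1-w_1)\ell+(rz_1'-w_1)\ell'$ is the zero polynomial. So $\ell$ is a multiple of $rz_1'-w_1$. If it is constant on the second box, then $\ell$ is a multiple of $rz_1'+w_1$. Both can hold only when $\ell=\ell'=0$.

By compactness, uniformly for $r\in[1/2,1]$, we get $|\E_qe^{\mathrm i\la\mathbf t,\Y_1\ra}|\le1-c\|\mathbf t\|^2$ for $\|\mathbf t\|\le c$. By (T2), a sum of at least $m/3$ of the $\Y_j$ lies in any given unit ball with probability at most $Cm^{-3}$. Summing over a lattice covering by unit balls gives $\E_qe^{-\|\Y\|^2/4}\le Cm^{-3}$. The same bound holds conditionally on either half of the sample.

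Let $\Xi\triangleq|\la\ps,\ps'\ra/m-\E_q\psi_1\psi_1'|$. If $\Xi>\tau$, the sum of $\psi_j\psi_j'$ over one half of the sample deviates from its mean by more than $m\tau/2$. Apply Bernstein's inequality to that half and anti-concentration to the other. This gives
\begin{equation}\label{eq:halves}
\E_q\big[e^{-\|\Y\|^2/4}\mathbf 1\{\Xi>\tau\}\big]\le Cm^{-3}e^{-cm\tau^2}\qquad(0\le\tau\le1).
\end{equation}

\run{Correlation of the residuals.} Under the unweighted Gaussian law,
\[
\E\big[(\kappa z_1-y_1\sigma_1)(\kappa z_1'-y_1\sigma_1')\big]=\kappa\arcsin q-\kappa^2q\triangleq(1-\kappa^2)\rho(q).
\]
The function $\rho$ is nonnegative and strictly convex on $[0,1]$, with $\rho(0)=0$ and $\rho(1)=1$. Hence $\rho(q)\le(1-6\varepsilon)q$ on $[0,q_1]$, for an absolute $\varepsilon\in(0,1/6)$. This is the $\varepsilon$ used in Lemma \ref{lem:prior}.

The functions $\omega(z)(rz-y\sign z)$ and $\kappa z-y\sign z$ are odd in $z$, and they differ by $o(1)$ in Gaussian $L^2$. On odd functions, the correlation form has norm at most $q$. Therefore
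\[
|\E_q\psi_1\psi_1'|\le(1-\kappa^2)\rho(q)+o(1)q,\qquad\text{and so}\qquad|\hat\rho|\le(1-5\varepsilon)q+2\Xi\quad\text{on }\mathcal A .
\]

\run{The part $\Xi\le\varepsilon$.} Convexity of $t\mapsto-\log(1-t^2)$ gives
\[
-\log(1-\hat\rho^2)\le-(1-5\varepsilon)\log(1-q^2)+C\Xi^2 .
\]
Integrate $e^{Cn\Xi^2}$ against the tail bound \eqref{eq:halves}, with $m/n$ large. This part of the expectation in \eqref{eq:pair} is then at most $Cm^{-3}\vartheta^{-(1-5\varepsilon)n}$.

\run{The part $\Xi>\varepsilon$.} This event has probability at most $2e^{-cm}$. Given $(\z',\w)$, the entries of $\ps$ are independent and have densities bounded by $C$, because $\vartheta\ge\vartheta_0$.

By \eqref{eq:det}, the event $\mathcal A\cap\{1-\hat\rho^2\le\tau^2\}$ confines $\ps$ to a cylinder of length $C\sqrt m$ and radius $C\tau\sqrt m$ around the line $\R\ps'$. Its probability is at most $C^m\tau^{m-1}$, which is at most $\tau^{m/2}$ for $\tau\le c$. Hence $\E_q[\mathbf 1_{\mathcal A}(1-\hat\rho^2)^{-n}]\le C^n$ when $m\ge8n$. By the Cauchy--Schwarz inequality, this part is at most $C^ne^{-cm}\le m^{-3}$ for large $m/n$.

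\run{Conclusion.} Apply \eqref{eq:chi} at $q_1$ and use the monotonicity of $\chi(q)/q^2$. If $c_*$ is small in terms of $A$, and $m/n$ is large, then $m\chi(q)\le\varepsilon nq^2\le2\varepsilon n\log(1/\vartheta)$ on $[0,q_1]$. So \eqref{eq:pair} gives
\[
M(\s,\s')\le Cm^{-2}(1-q^2)^{-(1-3\varepsilon)n/2}.
\]
Lemma \ref{lem:prior} and Step 5 now give $\E Z^2\le Cm^{-2}$.

The constants are fixed in the order $C_0$, $\vartheta_0$, $\varepsilon$, $K$, $A$, $c_*$, and finally the lower bound on $m/n$. Each depends only on earlier ones, so all are absolute. By \eqref{eq:first},
\[
\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge c .
\]
When $Z>0$, some $\s$ has $W(\s)>0$ and satisfies $\mathcal E(\s)$. By \eqref{eq:gap}, \eqref{eq:value} and (E4), the associated point $\xt$ has all the properties claimed in Theorem \ref{thm:lower}. The same argument without (E4) proves Proposition \ref{prop:local}. \qed

\subsection{Proof for Theorem \ref{thm:conv}}

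\textbf{(a)} Each step satisfies $F(\x^{t+1})\le F(\x^t)-\Delta_{e_{i^t}}(\x^t)$. Apply \eqref{eq:eb} with $\bv$ the coordinate vector of a largest entry of $\xs$. This gives $2\sum_i\Delta_{e_i}(\x)\ge cb^6F(\x)$ for all $\x$. Average over $i^t$ and iterate. The bound on the distance is the second inequality in \eqref{eq:eb}.

If $F(\x^0)\le\varepsilon_0^2/10$, monotonicity of $F$ and \eqref{eq:eb} keep every iterate in Case 1 of the proof of Theorem \ref{thm:upper}. The contraction factor is then $1-1/(16n)$.

\textbf{(b)} Take $\xt$ from Theorem \ref{thm:lower} with $k=1$. By \eqref{eq:gap}, $F$ is a strongly convex quadratic on a ball of some radius $2\delta>0$ around $\xt$. By (E4), compactness and coercivity, coordinate moves from $\xt$ of length at least $\delta$ increase $F$ by a fixed positive amount. By continuity and coercivity, such moves also increase $F$ from every point close enough to $\xt$.

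Let $U=\{\x:\|\x-\xt\|<2\delta,\ F(\x)<F(\xt)+\tau\}$. For small $\tau>0$, the points of $U$ have this property and lie within $\delta$ of $\xt$. A step of the method does not increase $F$. From a point of $U$ it therefore has length less than $\delta$, and it ends in $U$. On $U$ we have $F\ge F(\xt)\ge1/4$. \qed

\section{Discussions}\label{app:disc}

\run{Other search directions.} Inequality \eqref{eq:eb} holds for all admissible $\bv$ at once, so $\bv$ may depend on the data. Suppose one direction with constant correlation with the signal is added to the $n$ coordinate directions. Then, for $m\ge Cn$ and a small enough constant $\theta$, exact line search has no spurious fixed point with high probability.

\run{What is not proved.} \itm{i} Theorem \ref{thm:lower} and Proposition \ref{prop:local} hold with probability bounded below by an absolute constant. This suffices to make \eqref{eq:mk} optimal for a high-probability guarantee, but we do not show that the probability tends to one. \itm{ii} The lower bound does not cover $k>n/\log^2n$ or $m<Cn$. \itm{iii} The factor $b^6$ in the convergence rate is not claimed to be optimal. \itm{iv} Theorem \ref{thm:conv}(b) concerns the worst initial point, and does not rule out success from a random start with far fewer measurements. \itm{v} All results are for the real, noiseless Gaussian model.

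\end{document}
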